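# Personalized Federated Learning with Moreau Envelopes: The Optimal Cost of Client Sampling at Every Regularization Level

Claude

*Autonomous unpublished manuscript*

## Abstract

In personalized federated learning with Moreau envelopes, a parameter $\lambda$ ties each client's model to a global one, and a smaller $\lambda$ gives more personalization. For nonconvex $L$-smooth losses, the analysis of pFedMe requires $\lambda>2\sqrt2L$. We determine, up to absolute constants and for every $\lambda>0$, how many rounds are needed to reach an $\epsilon$-stationary point when $S$ of the $N$ clients report in each round. The answer changes at $\lambda=L$. Under uniformly bounded client diversity, a large population needs order $\sqrt\kappa\,\epsilon^{-3}$ reports above this threshold, where $\kappa=(\lambda+L)/(\lambda-L)$, and order $\epsilon^{-4}$ at or below it. If diversity is bounded only on average, these costs become $\kappa^{3/2}\epsilon^{-3}$ and $N\epsilon^{-2}$. The lower bounds allow randomization, adaptive client selection, unrestricted messages, and any prescribed number of exact local proximal steps.

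## 1 Introduction

Federated learning (FL) trains models on data that stay with $N$ clients. The server can usually hear from only a few clients in a round, so a basic measure of cost is the number of client reports, or *uploads*. When the clients' data differ, a single model serves them poorly. Dinh, Tran and Nguyen [1] therefore proposed pFedMe. It gives every client its own model, ties that model to a global one by a quadratic penalty of weight $\lambda$, and minimizes the average of the resulting Moreau envelopes.

For nonconvex $L$-smooth losses, Theorem 2 of [1] bounds the squared gradient norm after $T$ rounds with $S$ sampled clients. For $S\le N/2$, its sampling term is of order $(TS)^{-1/2}$. The theorem requires $\lambda\ge\sqrt{8L^2+1}$, which excludes strong personalization. There are two obstacles to removing this condition. The envelopes lose smoothness as $\lambda$ decreases to $L$, and below $L$ two nearly identical clients can choose distant personalized models. We ask: *how does the cost of client sampling grow as personalization becomes stronger?*

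The answer depends on whether client gradients lie within $\sigma$ of their average for every client, as in [1], or only in mean square, as in [2]. Let $\Delta$ be the initial gap and $\ell=\lambda L/(\lambda+L)$. For small $\epsilon$ and large $N$, the optimal number of uploads has the following order.

| | Uniform diversity | Average diversity |
|---|---|---|
| $\lambda>L$ | $\kappa^{1/2}\,\ell\Delta\sigma/\epsilon^3$ | $\kappa^{3/2}\,\ell\Delta\sigma/\epsilon^3$ |
| $\lambda\le L$ | $\lambda\Delta\sigma^2/\epsilon^4$ | $N\lambda\Delta/\epsilon^2$ |

**Our contributions** are the following. First, we give an algorithm that converges for every $\lambda>0$. It uses the negative curvature of the envelopes to pay for the error of a variance-reduced estimator. It also occasionally adopts one client's personalized model as the global model, which offsets a sampling variance that can be arbitrarily larger than $\sigma^2$.

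Second, we prove a matching lower bound. One family of instances covers both diversity assumptions, every $\lambda$, every $N\ge2$ and every $S$, with no logarithmic gap.

Finally, we obtain the limits of the nonconvex guarantee in [1]. In the range of $\lambda$ considered there, its sampling term can be improved to $(TS)^{-2/3}$, and no further uniformly in $N$. For $\lambda\le L$, the order $(TS)^{-1/2}$ is attainable and optimal. In that range the uniform diversity assumption is essential: under the average version, full participation is already optimal.

## 2 Related Work

**Moreau envelopes for personalization.** Toghani et al. [2] analyze an asynchronous version of pFedMe under average diversity. Mishchenko et al. [3] study the same objective in meta-learning. Their nonconvex guarantees, like that of [1], take $\lambda$ above $L$. Hanzely et al. [4] prove optimal communication bounds for strongly convex losses.

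**Variance reduction and its limits.** Our recursive estimator is that of SARAH [5] and SPIDER [6]. For smooth components it gives complexities of order $\sqrt N\epsilon^{-2}$ and $\epsilon^{-3}$, which are optimal under mean-square smoothness [6, 7, 8]. Peng, Tang and Jia [9] recently proved the $\sqrt N\epsilon^{-2}$ lower bound for individually smooth components, counting single oracle calls. Patel et al. [10] give upper and lower bounds for ordinary FL with partial participation. These works identify the rates to expect when $\lambda\ge2L$. To our knowledge, the sharp dependence on $\kappa$, the optimal rates for $\lambda\le L$, and the separation of the two diversity assumptions are new.

**Unequal upper and lower curvature.** Allen-Zhu and Yuan [11] and Allen-Zhu [12] obtain finite-sum upper bounds that involve the product of the two curvatures, together with a curvature parameter of the average. Stochastic difference-of-convex methods attain $\epsilon^{-4}$ and $\epsilon^{-3}$ under smoothness assumptions on the concave part; see [13] and its references.

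**Borrowed techniques.** Chains of hidden random directions come from [14, 15], and confining the noise to the current link comes from [7]. Spreading a hidden direction across all components is the idea of [9]. We invert envelopes by the sup-convolution of Lasry and Lions [16]. The adoption step is a FedProx step [17] with one client, used here to offset variance.

## 3 Personalized Federated Learning at Every Regularization Level

### 3.1 Problem Formulation

Client $i$ has a loss $f_i:\mathbb R^d\to\mathbb R$, and $f=\frac1N\sum_if_i$. The objective of [1] is
$$
F(w)=\frac1N\sum_{i=1}^NF_i(w),\qquad F_i(w)=\inf_\theta\Big\{f_i(\theta)+\frac\lambda2\|\theta-w\|^2\Big\}.\tag{1}
$$

**Assumption 1 (Smoothness and initial gap).** Each $\nabla f_i$ is $L$-Lipschitz. The function $F$ is finite, and the starting point satisfies $F(w^0)-\inf F\le\Delta$.

**Assumption 2 (Bounded diversity).** One of the following holds:

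- **(U)** $\|\nabla f_i(\theta)-\nabla f(\theta)\|\le\sigma$ for all $i$ and $\theta$;
- **(A)** $\frac1N\sum_i\|\nabla f_i(\theta)-\nabla f(\theta)\|^2\le\sigma^2$ for all $\theta$.

The infimum in (1) is attained. Indeed, finiteness of $F_i$ at the points obtained by changing one coordinate of $w$ by $\pm1$ bounds the inner objective below by $\lambda\|\theta\|_\infty$ minus a constant. Fix any selection $\hat\theta_i(w)$ of minimizers, and put
$$
g_i(w)=\lambda\big(w-\hat\theta_i(w)\big)=\nabla f_i\big(\hat\theta_i(w)\big),\qquad g=\frac1N\sum_ig_i .
$$
By Lemma 1 below, $g=\nabla F$ wherever $F$ is differentiable. This is everywhere if $\lambda>L$, and almost everywhere in general. The goal is an output $\hat w$ with $\mathbb E\|g(\hat w)\|^2\le\epsilon^2$.

**Protocols.** In each round the server selects at most $S$ clients and sends them arbitrary messages. Each selected client makes at most $Q$ adaptive oracle calls and then uploads an arbitrary message. A call by client $i$ returns either $\hat\theta_i(w)$ at a chosen $w$, or $(f_i(\theta),\nabla f_i(\theta))$ at a chosen $\theta$. Selection may be adaptive, all parties may keep state, and randomness may be shared. Work by unselected clients can be postponed until they are next selected, so allowing it only changes $Q$.

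The results are expressed through
$$
\ell=\frac{\lambda L}{\lambda+L},\qquad 
\kappa=\begin{cases}\dfrac{\lambda+L}{\lambda-L},&\lambda>L,\\[4pt] \infty,&\lambda\le L,\end{cases}\qquad
M=\begin{cases}\min\{N,\ \sigma^2/\epsilon^2\}&\text{under (U)},\\ \min\{N,\ \kappa^2\sigma^2/\epsilon^2\}&\text{under (A)},\end{cases}
$$
and the *critical cohort size*
$$
B=\sqrt{M\min\{M,\kappa\}}.
$$

The upper curvature of an envelope is always at most $\ell$. Only its lower curvature deteriorates as $\lambda$ approaches $L$.

**Lemma 1.** Under Assumption 1, for all $w,w'$,
$$
D_i(w',w):=F_i(w)+\langle g_i(w),w'-w\rangle+\frac\ell2\|w'-w\|^2-F_i(w')\ge0 .
$$
If $\lambda>L$, then $F_i$ is differentiable and
$$
\|g_i(w')-g_i(w)-\ell(w'-w)\|^2\le4\kappa\ell\,D_i(w',w).
$$

### 3.2 Algorithm

Let $V(w)=\frac1N\sum_i\|g_i(w)-g(w)\|^2$. For $\lambda<L$, this variance has no bound in terms of $\sigma$, $L$ and $\lambda$. Take two clients with $f_\pm(\theta)=LA^2\cos(\theta/A)\pm\sigma\theta$. Zero does not minimize $L\cos s+\lambda s^2/2$, so as $A\to\infty$ their personalized models at $w=0$ have opposite signs and size of order $A$.

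Under (U), however, a large variance means that the personalized models make good global models on average. Step 4 below exploits this.

**Algorithm 1.** The inputs are $w^0$, integers $I,K,B_0,B_1$, and $q\in[0,1)$. Run $I$ epochs, the first from $w^0$. An epoch starting at $w_0$ proceeds as follows.

1. Let $\hat g_0$ be the average of $g_i(w_0)$ over $B_0$ sampled clients.
2. For $k=0,\dots,K-1$, set $w_{k+1}=w_k-\hat g_k/\ell$.
3. After each such step with $k<K-1$, let $\hat g_{k+1}$ be $\hat g_k$ plus the average of $g_i(w_{k+1})-g_i(w_k)$ over $B_1$ sampled clients.
4. With probability $1-q$, start the next epoch at $w_K$. Otherwise sample one client $i$ and start it at $\hat\theta_i(w_0)$.

Every sample is fresh, uniform and without replacement. The output is chosen uniformly from the $IK$ iterates $w_k$ with $k<K$. A sample larger than $S$ is collected over several rounds. Clients keep no state, and $Q=2$ suffices.

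## 4 Convergence Analysis and Lower Bounds

We begin with the two ways of controlling $V$.

**Lemma 2.** Let Assumption 1 hold.

(a) Under (A), and hence also under (U), if $\lambda>L$ then
$$
V(w)\le\frac{\lambda^2\sigma^2}{(\lambda-L)^2}\le\kappa^2\sigma^2 .
$$

(b) Under (U), for every $\lambda>0$,
$$
\frac1N\sum_iF\big(\hat\theta_i(w)\big)\le F(w)-\frac{V(w)}{4\lambda}+\frac{\sigma^2}\lambda .
$$

**Theorem 1 (Convergence for every $\lambda$).** Let Assumptions 1 and 2 hold, with $\sigma\ge\epsilon$. With the parameters in Appendix A.4, Algorithm 1 achieves $\mathbb E\|g(\hat w)\|^2\le\epsilon^2$ in
$$
O\Big(\Big(\frac{\ell\Delta}{\epsilon^2}+\frac MB\Big)\Big(1+\frac BS\Big)\Big)\quad\text{rounds.}
$$

**Theorem 2 (Matching lower bound).** There are absolute constants $c,C>0$ with the following property. Fix either version of Assumption 2. Let $\lambda,L,\epsilon>0$, $N\ge2$, $1\le S\le N$ and $Q\ge1$, and suppose that
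$$
\sigma\ge C\epsilon,\qquad \frac{\ell\Delta}{\epsilon^2}\ge C\,\frac MB.\tag{2}
$$
There is a dimension $d=O\big(M^2\frac{\ell\Delta}{\epsilon^2}\log\frac{NQ\ell\Delta}{\epsilon^2}\big)$ such that every randomized protocol on $\mathbb R^d$ with
$$
T\le c\,\frac{\ell\Delta}{\epsilon^2}\Big(1+\frac BS\Big)
$$
rounds has $\Pr\big(\|\nabla F(\hat w)\|>2\epsilon\big)\ge3/4$ on some instance satisfying Assumptions 1 and 2. In this instance every inner problem is strongly convex and $F$ is differentiable.

Condition (2) holds for all sufficiently small $\epsilon$, uniformly in $N$. Indeed, $M/B=1$ when $\kappa=\infty$, and $M/B\le\sqrt\kappa\,\sigma/\epsilon$ otherwise.

**Corollary 1.** Under (2) and for $Q\ge2$, the optimal dimension-free number of rounds is
$$
\Theta\Big(\frac{\ell\Delta}{\epsilon^2}\Big(1+\frac BS\Big)\Big).
$$
Thus the speedup in $S$ is linear up to $S=B$ and stops there. For $S\le B$, the optimal number of uploads is $\Theta(B\ell\Delta/\epsilon^2)$.

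Substituting $M$ gives the table in Section 1. For $N\le\sigma^2/\epsilon^2$, both assumptions give $B=\min\{N,\sqrt{\kappa N}\}$. Full participation is then optimal as soon as $\lambda\le L(1+1/N)$.

**Remark 1.** The rate $(TRN)^{-2/3}$ in Corollary 2 of [1], where $R$ counts local rounds, is stated for $T=\Theta((NR)^2)$. There it equals $\Theta(1/T)$. Theorem 2 shows that neither more local rounds nor more clients can improve the worst-case order $1/T$.

**Remark 2.** For $\lambda\le L$ we take $K=1$, so Algorithm 1 is pFedMe with one local round, a cohort of size $B_0$, and the adoption step. In this range Theorem 1 assumes that clients can solve the possibly nonconvex problem defining $F_i$. It bounds communication and makes no claim about local running time. Theorem 2 grants clients the same ability.

## 5 Conclusion

We determined the round complexity of nonconvex personalized FL with Moreau envelopes for every $\lambda$. The threshold is $\lambda=L$. Variance reduction loses its benefit as $\lambda$ approaches this value from above. At and below it, sampling clients can save uploads under uniform diversity, but not under average diversity. Our lower bound uses a dimension that grows with the required accuracy, and the complexity in fixed dimension remains open.

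## A Proof of the Results

Appendix A.1 collects standard facts. Appendices A.2–A.4 prove the upper bound, and A.5 proves the lower bound. Below, $C$ denotes an absolute constant that may change from line to line.

### A.1 Review of existing results

A differentiable function $\Phi$ has *curvature in $[a,a']$* if, for all $x,h$,
$$
\tfrac a2\|h\|^2\le\Phi(x+h)-\Phi(x)-\langle\nabla\Phi(x),h\rangle\le\tfrac{a'}2\|h\|^2 .
$$
Curvature in $[-a,a]$ is equivalent to an $a$-Lipschitz gradient.

**Proposition 1.**

(a) [18, Theorem 2.1.5] If $\Phi$ has curvature in $[0,a]$, then
$$
\|\nabla\Phi(x')-\nabla\Phi(x)\|^2\le2a\big(\Phi(x')-\Phi(x)-\langle\nabla\Phi(x),x'-x\rangle\big).
$$

(b) [19, Chapters 11–12] If $\Phi$ has curvature in $[a,a']$ with $a>0$, its convex conjugate $\Phi^*$ has curvature in $[1/a',1/a]$. Moreover, $\nabla\Phi^*=(\nabla\Phi)^{-1}$ and $\Phi^{**}=\Phi$.

(c) [20, Lemma 2.2] If $v$ is uniform on the unit sphere of $\mathbb R^m$ and $e$ is a fixed unit vector, then $\Pr(\langle v,e\rangle>t)\le \exp(-mt^2/2)$ for $t\ge0$.

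We also use that sampling $k$ of $N$ vectors without replacement estimates their mean with variance at most $1/k$ times the population variance.

### A.2 Proof of Lemma 1

Put $h=w'-w$, and use the point $\hat\theta_i(w)+th$ in the definition of $F_i(w')$. Smoothness and $\nabla f_i(\hat\theta_i(w))=g_i(w)$ give
$$
F_i(w')\le F_i(w)+\langle g_i(w),h\rangle+\tfrac12\big(Lt^2+\lambda(1-t)^2\big)\|h\|^2 .
$$
The choice $t=\lambda/(\lambda+L)$ proves $D_i\ge0$.

If $\lambda>L$, then $\psi=f_i+\frac\lambda2\|\cdot\|^2$ has curvature in $[\lambda-L,\lambda+L]$, and $F_i(w)=\frac\lambda2\|w\|^2-\psi^*(\lambda w)$. By Proposition 1(b), $F_i$ has curvature in $[-\kappa\ell,\ell]$. Apply Proposition 1(a) to $\frac\ell2\|\cdot\|^2-F_i$, whose curvature is in $[0,2\kappa\ell]$. ∎

### A.3 Proof of Lemma 2

(a) Let $\bar\theta=w-g(w)/\lambda$. Then $\|g_i(w)-\nabla f_i(\bar\theta)\|\le\frac L\lambda\|g_i(w)-g(w)\|$. The mean minimizes mean squared distance, so
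$$
\sqrt{V(w)}\le\Big(\frac1N\sum_i\|g_i(w)-\nabla f(\bar\theta)\|^2\Big)^{1/2}\le\sigma+\frac L\lambda\sqrt{V(w)} .
$$
Rearranging proves (a).

(b) Write $\theta_i=\hat\theta_i(w)$ and $r_i=\|\theta_i-w\|=\|g_i(w)\|/\lambda$. Since $F\le f$ and $f-f_i$ is $\sigma$-Lipschitz,
$$
F(\theta_i)\le f_i(\theta_i)+(f-f_i)(w)+\sigma r_i=F_i(w)-\frac\lambda2r_i^2+(f-f_i)(w)+\sigma r_i .
$$
Use $\sigma r_i\le\lambda r_i^2/4+\sigma^2/\lambda$ and average over $i$. The terms $(f-f_i)(w)$ average to zero, and $\frac1N\sum_i\|g_i(w)\|^2\ge V(w)$. ∎

### A.4 Proof of Theorem 1

Take
$$
K=\lceil M/B\rceil,\quad B_0=\min\{N,\lceil12M\rceil\},\quad B_1=\min\{N,\lceil2B\rceil\},\quad I=\Big\lceil\frac{6\ell\Delta}{K\epsilon^2}\Big\rceil .
$$
If we work under (U), $\lambda<2L$ and $B_0<N$, define $q$ by $\frac q{1-q}=\frac{2\lambda K}{\ell B_0}$. Then $q\le1/2$, because $\lambda\le3\ell$ and $K\le2M$. In all other cases set $q=0$.

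Condition on the start $w_0$ of an epoch. Let $e_k=\hat g_k-g(w_k)$ and $\bar D_k=\frac1N\sum_iD_i(w_{k+1},w_k)\ge0$. The definition of $D_i$ gives the identity
$$
F(w_{k+1})=F(w_k)-\frac{\|g(w_k)\|^2}{2\ell}+\frac{\|e_k\|^2}{2\ell}-\bar D_k .\tag{3}
$$
We claim that
$$
\mathbb EF(w_K)\le F(w_0)-\frac1{2\ell}\sum_{k<K}\mathbb E\|g(w_k)\|^2+\frac K{2\ell}\mathbb E\|e_0\|^2 .\tag{4}
$$
If $K=1$ or $B_1=N$, all the $e_k$ equal $e_0$, and (4) follows from (3). Otherwise $\kappa<M$ and $B_1\ge2B\ge2\kappa(K-1)$. The increments of $e_k$ are conditionally centered, so Lemma 1 gives
$$
\mathbb E\|e_{k+1}\|^2\le\mathbb E\|e_k\|^2+\frac{4\kappa\ell}{B_1}\mathbb E\bar D_k .
$$
Hence $\sum_{k<K}\mathbb E\|e_k\|^2\le K\,\mathbb E\|e_0\|^2+2\ell\sum_{k<K}\mathbb E\bar D_k$. Summing (3) proves (4).

Let $w^+$ be the start of the next epoch. We next show that
$$
\mathbb EF(w^+)\le F(w_0)-\frac{1-q}{2\ell}\Big(\sum_{k<K}\mathbb E\|g(w_k)\|^2-\frac{K\epsilon^2}3\Big).\tag{5}
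$$

- If $B_0=N$, then $e_0=0$ and (4) suffices.
- If $B_0<N$ and $q=0$, then $M<N$. Either we work under (A) with $\kappa<\infty$, or under (U) with $\lambda\ge2L$. Lemma 2(a) gives $V\le4M\epsilon^2$ in both cases, so $\mathbb E\|e_0\|^2\le\epsilon^2/3$.
- If $q>0$, use $\mathbb E\|e_0\|^2\le V(w_0)/B_0$, and add $1-q$ times (4) to $q$ times Lemma 2(b). The terms in $V(w_0)$ cancel by the choice of $q$. The remaining term is $\frac{q\sigma^2}\lambda=\frac{1-q}{2\ell}\cdot\frac{4K\sigma^2}{B_0}$, and $4\sigma^2/B_0\le\epsilon^2/3$.

Summing (5) over epochs gives
$$
\mathbb E\|g(\hat w)\|^2\le\frac{4\ell\Delta}{IK}+\frac{\epsilon^2}3\le\epsilon^2 .
$$
An epoch takes at most $\lceil B_0/S\rceil+(K-1)\lceil B_1/S\rceil+1=O(K(1+B/S))$ rounds, since $M\le KB$. Finally, $IK\le6\ell\Delta/\epsilon^2+2M/B$. ∎

### A.5 Proof of Theorem 2

We construct the envelopes first and recover the losses from them. The instance is a chain of $J$ blocks. Each block has a hidden target, split among $n$ client types. A client discloses its piece only after the previous target has been approached. It does so through a sharply concave term, which is affordable because envelopes may have curvature as low as $-\kappa\ell$.

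#### A.5.1 Additional notation

Fix integers $n\ge2$ and $J,m\ge1$, and reals $b\in[1,\sqrt n]$ and $\vartheta\in[1,2]$. Put $\beta=\sqrt n/b\ge1$.

A point $x\in\mathbb R^{nJm}$ has pieces $x_{ij}\in\mathbb R^m$, for $i\in[n]$ and $j\in[J]$, and blocks $x_j=(x_{ij})_i$. Given unit vectors $v_{ij}\in\mathbb R^m$, set
$$
u_j=n^{-1/2}(v_{ij})_i,\qquad a_{ij}(x)=\sqrt n\,\langle v_{ij},x_{ij}\rangle .
$$

**Wells and gates.** Fix a smooth nondecreasing $\chi$ with $\chi=0$ on $(-\infty,\frac12]$, $\chi=1$ on $[\frac34,\infty)$ and $\chi'\le16$. Put $\omega_0\equiv1$, and for $j\in[J]$ define
$$
\omega_j=\big(1-4\|x_j-u_j\|^2\big)_+^2,\qquad \Omega_j=\sum_{k\ge j}(4\omega_k-1)_+^2,
$$
$$
A_j=\chi(\omega_{j-1})\,(1-\Omega_j)_+^2,\qquad \gamma_j=31A_j-1 .
$$
If $A_j>0$, then $j-1$ is the largest index $k$ with $\omega_k>1/2$. So **at most one $A_j$ is nonzero at any point**. The others attain their minimum there, and their gradients vanish.

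**Penalty.** Let $\mathcal C=\{x:\|x_{ij}\|\le n^{-1/2}\text{ for all }i,j\}$. Put
$$
z=x-\operatorname{proj}_{\mathcal C}x,\qquad r=\|z\|,\qquad \xi_i=\Big(\sum_j\|z_{ij}\|^2\Big)^{1/2}.
$$
Then $\sum_i\xi_i^2=r^2$ and $a_{ij}\le1+\sqrt n\,\xi_i$. Define
$$
P(x)=p(r),\qquad p(r)=\int_0^r\min\{(s-1)_+,\,2\beta\}\,ds .
$$
We have $p=0$ on $[0,1]$, $p(r)\ge r-2$ and $p(r)\ge2\beta(r-3\beta)$.

The gradient $\nabla P=p'(r)z/r$, read as $0$ at $r=0$, has norm at most $2\beta$. It is 1-Lipschitz, because both $x\mapsto z$ and $z\mapsto p'(\|z\|)z/\|z\|$ are. The function $P$ does not depend on the $v_{ij}$.

**A smoothed maximum.** For $t\in\mathbb R^J$, let
$$
H(t)=\max\Big\{\langle\pi,t\rangle-\tfrac14\|\pi\|^2-\tfrac14\langle\mathbf 1,\pi\rangle^2:\ \pi\ge0,\ \langle\mathbf 1,\pi\rangle\le1\Big\}.
$$
The maximizer is unique and equals $\nabla H(t)$.

**The functions.** Let $t_i=(t_{ij})_j$ with $t_{ij}=a_{ij}/b+\gamma_j-P$. Define
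$$
G_0=\frac12\|x\|^2-1500\sum_{j=1}^J\omega_j+bH(\gamma),\qquad G_i=G_0-\vartheta bH(t_i)\quad(i\in[n]),
$$
$$
G=G_0-\frac bn\sum_{i=1}^nH(t_i).
$$

For $j\in[J]$, the *truncation* $G_i^{(j)}$ is given by the same formulas, with $\omega_k$ replaced by $0$ for $k\ge j$ and $a_{ik}$ replaced by $0$ for $k>j$. It depends only on the vectors $v_{i'k}$ with $k<j$ and, if $i\ne0$, on $v_{ij}$.

#### A.5.2 Supporting lemmas

Write $[s]=\min\{s_+,1\}$ for real $s$.

**Lemma 3 (Smoothed maximum).** Let $\pi=\nabla H(t)$. Then
$$
\Big[t_j-\max_{k\ne j}(t_k)_+\Big]\le\pi_j\le[t_j],\tag{6}
$$
where an empty maximum is $0$. In particular, $H$ does not change when nonpositive coordinates are replaced by other nonpositive values. For $h\in\mathbb R^J$ and $s\in\mathbb R$,
$$
0\le H(t+h+s\mathbf 1)-H(t)-\langle\pi,h+s\mathbf 1\rangle\le\|h\|^2+s^2 .\tag{7}
$$

*Proof.* The optimality conditions are $\pi_k=2(t_k-\nu)_+$, where $\nu\ge\frac12\langle\mathbf 1,\pi\rangle$, with equality unless $\langle\mathbf 1,\pi\rangle=1$. Since $\nu\ge\pi_j/2$, we get $\pi_j\le[t_j]$.

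Let $\bar t=\max_{k\ne j}(t_k)_+$. If $\nu\le\bar t$, then $\pi_j\ge(t_j-\bar t)_+$. If $\nu>\bar t$, all other coordinates of $\pi$ vanish. Then either $\pi_j=1$, or $\nu=\pi_j/2$ and hence $\pi_j\ge t_j$. This proves (6).

The lower bound in (7) is convexity. For the upper bound, let $\pi+\delta$ be the maximizer at $t+h+s\mathbf 1$. First-order optimality of $\pi$ bounds the middle expression by
$$
\langle\delta,h\rangle-\tfrac14\|\delta\|^2+s\langle\mathbf 1,\delta\rangle-\tfrac14\langle\mathbf 1,\delta\rangle^2\le\|h\|^2+s^2 .\qquad∎
$$

**Lemma 4 (Curvature, diversity and gap).** There is an absolute constant $C_0$ such that:

(a) $G_0$ has curvature in $[-C_0b,C_0b]$. Every $G_i$ and $G_i^{(j)}$ has curvature in $[-C_0n/b,\,C_0b]$.

(b) $\|\nabla G_i-\nabla G_0\|\le C_0\sqrt n$ everywhere.

(c) $G(0)-\inf G\le1501J$.

(d) On $Z_i=\{x:t_{ik}(x)\le0\text{ for all }k\}$ we have $\nabla G_i=\nabla G_0$. For every $x$,
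$$
\frac1n\sum_{i=1}^n\operatorname{dist}(x,Z_i)^2\le C_0\Big(\frac1{b^2}+\frac{b^2}n\Big).
$$

*Proof.* (a) Each $\omega_k$ lies in $[0,1]$, depends only on block $k$, and has a gradient that is bounded by $C$ and $C$-Lipschitz. By block separability, $\sum_k\omega_k$ and $\Omega_j$ have $C$-Lipschitz gradients. Since $\Omega_j\ge0$, this implies $\|\nabla\Omega_j\|^2\le C\Omega_j$, so $\nabla\Omega_j$ is bounded on $\{\Omega_j\le1\}$. The chain and product rules now show that each $\nabla\gamma_j$ is bounded by $C$ and $C$-Lipschitz. The Jacobian of $\gamma$ has at most one nonzero row, so the map $\gamma$ is $C$-Lipschitz.

It follows that $t_i(x')-t_i(x)=h+s\mathbf 1$ with $\|h\|,|s|\le C\beta\|x'-x\|$. Each coordinate $t_{ij}$ has a $C$-Lipschitz gradient, and $\|\nabla H\|_1\le1$. By (7), $H\circ t_i$ has curvature in $[-C,C\beta^2]$. Likewise $H\circ\gamma$ has curvature in $[-C,C]$. Since $b\beta^2=n/b\ge b\ge1$, (a) follows. The same argument applies to the truncations.

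(b) We have $\|\nabla(H\circ t_i)\|\le\max_j\|\nabla t_{ij}\|\le C\beta$, and $b\beta=\sqrt n$.

(c) We have $G(0)=0$. Since $P\ge0$, $\nabla H\ge0$ and $\|\nabla H\|_1\le1$,
$$
\frac bn\sum_i\big(H(t_i)-H(\gamma)\big)\le\frac1n\sum_i\max_j|a_{ij}|\le\|x\| .
$$
Thus $G\ge\frac12\|x\|^2-\|x\|-1500J\ge-1501J$.

(d) The first claim follows from (6). If $r\ge37\beta$, then
$$
t_{ik}\le31+\beta r-2\beta(r-3\beta)\le0
$$
for all $i,k$, and all the distances vanish.

Suppose $r<37\beta$, and fix $i$. Project every piece $x_{ik}$, $k\in[J]$, onto the ball of radius $n^{-1/2}$. This moves $x$ by $\xi_i$. Afterwards $a_{ik}\le1$, and hence $t_{ik}\le31A_k$, for all $k$.

If some $t_{ij}$ is still positive, move $x_{ij}$ in direction $-v_{ij}$ until $t_{ij}$ first reaches $0$. After a move of length $s$ we have $t_{ij}\le31-\beta s$, so the move has length at most $31/\beta$. The inequalities $t_{ik}\le31A_k$ persist throughout. Before the endpoint $A_j>0$, so $A_k=0$ and $t_{ik}\le0$ for all $k\ne j$. By continuity the endpoint lies in $Z_i$.

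Therefore $\operatorname{dist}(x,Z_i)\le\xi_i+31/\beta$. The mean square is at most $2(37\beta)^2/n+2(31/\beta)^2$, which has the stated form. ∎

**Lemma 5 (No early stationary point).** If $\omega_J(x)=0$, then $\|\nabla G(x)\|>1/4$.

*Proof.* Suppose that $e=\nabla G(x)$ has $\|e\|\le1/4$. Let $j-1$ be the largest index $k$ with $\omega_k>1/2$, so that $1\le j\le J$. For $k\ne j$ we have $\gamma_k=-1$ and $\nabla\gamma_k=0$. Put
$$
\pi_i=\nabla H(t_i),\qquad y_{ik}=n^{-1/2}\pi_{ik}v_{ik},\qquad \Lambda=\frac bn\sum_i\big(\pi_{ij}-[\gamma_j]\big),\qquad \alpha_k=\frac{\partial\gamma_j}{\partial\omega_k}.
$$
The formula for $A_j$ gives $|\alpha_k|\le31\cdot16=496$ for all $k$, and $\alpha_k\le0$ for $k\ne j-1$. By (6), $\partial_jH(\gamma)=[\gamma_j]$. Differentiating $G$ in block $k$ therefore gives
$$
e_k=x_k-y_k+c_k(x_k-u_k)+\tau z_k,\qquad c_k=16\sqrt{\omega_k}\,(1500+\Lambda\alpha_k),\tag{8}
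$$
where $\tau=\frac bn\sum_i\|\pi_i\|_1\,p'(r)/r\ge0$.

*Step 1: every block is bounded.* Both $y_k$ and $u_k$ lie in the $k$-th block factor of $\mathcal C$. The projection inequality gives $\langle x_k-y_k,z_k\rangle\ge\|z_k\|^2$ and $\langle x_k-u_k,z_k\rangle\ge0$. By (8),
$$
c_k\ge0\quad\Longrightarrow\quad\|z_k\|\le\|e_k\| .\tag{9}
$$
This applies whenever $\omega_k=0$. If $\omega_k>0$, then $\|z_k\|\le\|x_k-u_k\|<1/2$. In all cases $\|z_k\|\le1/2$ and $\|x_k\|\le3/2$.

*Step 2: the penalty is inactive.* By (6), $\pi_{ij}\le[\gamma_j]+|a_{ij}|/b$. Hence $\Lambda\le\frac1n\sum_i|a_{ij}|\le\|x_j\|\le3/2$, and so $c_k\ge0$ for every $k\ne j-1$. By (9) and Step 1, $r^2\le\frac1{16}+\frac14<1$. Thus $P=0$ and $\tau=0$.

*Step 3: the gate $A_j$ equals one.* For $k\ne j$ we have $t_{ik}\le\sqrt n\,\xi_i/b$. Put $\zeta_i=|a_{ij}|+\sqrt n\,\xi_i$. Then (6) gives
$$
\pi_{ij}\ge[\gamma_j-\zeta_i/b],\qquad\Big(\frac1n\sum_i\zeta_i^2\Big)^{1/2}\le\|x_j\|+r\le3 .\tag{10}
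$$
It follows that $\Lambda\ge-3$. Therefore $|\Lambda|\le3$ and $c_k\ge192\sqrt{\omega_k}$ for every $k$.

If $\omega_k\in[\frac14,\frac34]$, then $c_k\ge96$ and $\|x_k-u_k\|\ge1/6$. Equation (8) would give $\|e_k\|\ge16-\frac32-1$, which is impossible. So $\omega_{j-1}>3/4$, and $\omega_k<1/4$ for all $k\ge j$. Hence $A_j=1$ and $\gamma_j=30$.

*Step 4: block $j$ has a large gradient.* For $s\ge0$ we have $[30-s]\ge1-s/30$. So (10) gives $1-\pi_{ij}\le\zeta_i/30$, and hence $\|u_j-y_j\|\le1/10$. Since $\omega_j<1/4$, we have $\|x_j-u_j\|>1/\sqrt8$. Thus
$$
\|e_j\|=\|(1+c_j)(x_j-u_j)+(u_j-y_j)\|>\frac1{\sqrt8}-\frac1{10}>\frac14,
$$
a contradiction. ∎

Say that $x$ *misses* the pair $(i,k)$ if $a_{ik}(x)\le\|x_{ik}\|/8$.

**Lemma 6 (Locality).** Suppose that $x$ misses every pair in the blocks after $j$, and at least $n/2$ pairs in block $j$. Then $\omega_k(x)=0$ for all $k\ge j$, and $G_i=G_i^{(j)}$ near $x$ for every $i\in\{0,\dots,n\}$.

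*Proof.* Let $k\ge j$, and suppose $\|x_k-u_k\|\le1/2$. Then $\|x_k\|\le3/2$, so each missed pair has $a_{ik}<1/4$. This gives
$$
\|x_k-u_k\|^2\ge\frac1n\sum_i(a_{ik}-1)^2\ge\frac9{32}>\frac14,
$$
a contradiction. Hence $\omega_k=0$ near $x$, and the original and truncated gates agree there.

For $k>j$ we then have $\gamma_k=-1$. Also $P\ge(r-2)_+\ge(\|x_{ik}\|-3)_+$, so
$$
t_{ik}\le\|x_{ik}\|/8-1-(\|x_{ik}\|-3)_+<0 .
$$
The truncated coordinate $-1-P$ is negative too. By Lemma 3, the two values of $H$ agree near $x$. ∎

**Lemma 7 (Recovering a loss from its envelope).** Let $\Phi$ have curvature in $[-\rho,\ell/2]$, where $\rho$ is finite and $0\le\rho\le\kappa\ell$. Define
$$
\Phi^\sharp(\theta)=\max_w\Big\{\Phi(w)-\frac\lambda2\|w-\theta\|^2\Big\},\qquad\Psi_\Phi(w)=w-\frac{\nabla\Phi(w)}\lambda .
$$

(a) The map $\Psi_\Phi$ is a bijection. For $\theta=\Psi_\Phi(w)$, we have $\Phi^\sharp(\theta)=\Phi(w)-\frac\lambda2\|w-\theta\|^2$ and $\nabla\Phi^\sharp(\theta)=\nabla\Phi(w)$.

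(b) The Moreau envelope of $\Phi^\sharp$ is $\Phi$. Its inner problem at $w$ is strongly convex, with minimizer $\Psi_\Phi(w)$.

(c) The gradient $\nabla\Phi^\sharp$ is Lipschitz with constant $\min\{L,\lambda\}\le2\ell$.

(d) For two such functions, $\sup\|\nabla\Phi_1^\sharp-\nabla\Phi_2^\sharp\|\le2\sup\|\nabla\Phi_1-\nabla\Phi_2\|$.

*Proof.* The function $\varphi=\frac\lambda2\|\cdot\|^2-\Phi$ has curvature in $[\lambda-\ell/2,\lambda+\rho]$, and $\lambda-\ell/2\ge\lambda/2$. We have $\Psi_\Phi=\nabla\varphi/\lambda$ and $\Phi^\sharp(\theta)=\varphi^*(\lambda\theta)-\frac\lambda2\|\theta\|^2$. Proposition 1(b) gives (a) and (b). It also shows that $\Phi^\sharp$ has curvature in
$$
\Big[-\frac{\lambda\rho}{\lambda+\rho},\ \frac{\lambda\ell/2}{\lambda-\ell/2}\Big].
$$
The upper endpoint is at most $\ell\le\min\{L,\lambda\}$. The quantity $\lambda\rho/(\lambda+\rho)$ is less than $\lambda$. When $\lambda>L$ it is also at most $L$, because $\rho\le\lambda L/(\lambda-L)$. This proves (c).

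For (d), let $w_k=\Psi_{\Phi_k}^{-1}(\theta)$, so that $\nabla\Phi_k^\sharp(\theta)=\lambda(w_k-\theta)$. The map $\Psi_{\Phi_1}$ is $\frac12$-strongly monotone, so
$$
\tfrac12\|w_1-w_2\|\le\|\Psi_{\Phi_2}(w_2)-\Psi_{\Phi_1}(w_2)\|\le\frac1\lambda\sup\|\nabla\Phi_1-\nabla\Phi_2\| .\qquad∎
$$

#### A.5.3 Completing the proof of Theorem 2

**The instance.** By translation, assume $w^0=0$. For an integer $n\in[2,N]$ chosen below, set
$$
b=\sqrt{\frac n{\min\{n,\kappa\}}},\qquad s_0=\frac{16C_0b\epsilon}\ell,\qquad J=\Big\lfloor\frac\Delta{1501\cdot8\epsilon s_0}\Big\rfloor,\qquad\vartheta=\frac N{n\lfloor N/n\rfloor}.
$$
Give each type $i\in[n]$ to $\lfloor N/n\rfloor$ clients, and give type $0$ to the rest. From now on, functions are indexed by type. Put
$$
F_i(w)=8\epsilon s_0\,G_i(w/s_0),\qquad f_i=F_i^\sharp ,
$$
and define $F_i^{(j)}$ and $f_i^{(j)}$ from $G_i^{(j)}$ in the same way.

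By Lemma 4(a), all the $F_i$ and $F_i^{(j)}$ have curvature in $[-\ell\min\{n,\kappa\}/2,\ \ell/2]$. By Lemma 7, each $f_i$ is $L$-smooth and has envelope $F_i$. The average over the $N$ clients is $F(w)=8\epsilon s_0\,G(w/s_0)$. Lemma 4(c) gives Assumption 1, and Lemma 5 gives
$$
\omega_J(w/s_0)=0\quad\Longrightarrow\quad\|\nabla F(w)\|>2\epsilon .\tag{11}
$$

**Diversity.** Lemmas 4(b) and 7(d) give $\|\nabla f_i-\nabla f_0\|\le C\sqrt n\,\epsilon$ everywhere.

For the average bound, fix $\theta$ and let $w=\Psi_{F_0}^{-1}(\theta)$. Let $w'$ be a nearest point to $w$ in $s_0Z_i$, and put $\theta'=\Psi_{F_0}(w')$. Since $\nabla F_i(w')=\nabla F_0(w')$, Lemma 7(a) gives $\nabla f_i(\theta')=\nabla f_0(\theta')$. The gradient of $F_0$ is $(\ell/2)$-Lipschitz, so $\|\theta-\theta'\|\le\frac32\|w-w'\|$. Lemma 7(c) now gives
$$
\|\nabla f_i(\theta)-\nabla f_0(\theta)\|\le6\ell s_0\operatorname{dist}(w/s_0,Z_i).
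$$

Each type in $[n]$ makes up at most a fraction $1/n$ of the clients. By Lemma 4(d), the variance of the client gradients at $\theta$ is at most $C\epsilon^2(1+b^4/n)$. Also $b^4/n\le1+n/\kappa^2$. So there is an absolute constant $C_1\ge1$ such that
$$
\text{(U) holds if }\sigma^2\ge C_1n\epsilon^2,\qquad\text{(A) holds if }\sigma^2\ge C_1\Big(1+\frac n{\kappa^2}\Big)\epsilon^2.\tag{12}
$$

**A simulated run.** Suppose $J\ge1$, and let $h=\max\{1,\lfloor n/(2S)\rfloor\}$. We show that a protocol with $T<Jh$ rounds fails.

Draw the $v_{ij}$ independently and uniformly from the unit sphere, and condition on the protocol's random seed. Divide the rounds into consecutive phases of length $h$. In the simulated run, a client of type $i$ in phase $j$ receives answers from $f_i^{(j)}$. The limits $T$, $S$ and $Q$ are enforced in this run too.

Attach a point $x$ to each call. For a proximal call at $w$, it is $w/s_0$. For a value and gradient call at $\theta$, it is $\Psi_{F_i^{(j)}}^{-1}(\theta)/s_0$.

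For a call by type $i$ in phase $j$, declare the following pairs *visible*:

- all pairs in the blocks before $j$;
- the pairs $(i',j)$ for the nonzero types $i'$ selected in earlier rounds of phase $j$;
- the pair $(i,j)$, if $i\ne0$.

At most $(h-1)S+1\le n/2$ pairs of block $j$ are visible. Treat the output as one more call, made by type $0$ in round $T+1\le Jh$, with point $\hat w/s_0$.

Index calls by their round, the client's position in the cohort, and their position among that client's calls. Fix an index and a set $U$ of pairs. The event that this call occurs with visible set $U$ is determined by $(v_{ik})_{(i,k)\in U}$, and on that event so is its point. To see this, run the earlier rounds and then this client's calls, stopping if a truncation needs a vector outside $U$.

Consequently, given the visible set and the point, every invisible vector is still uniform. By Proposition 1(c), the point fails to miss a given invisible pair with probability at most $\exp(-m/(128n))$. There are $nJ$ pairs and at most $JnNQ+1$ points. Take
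$$
m=\big\lceil128\,n\log\big(4nJ(JnNQ+1)\big)\big\rceil .
$$
Then, with probability at least $3/4$, every point misses all its invisible pairs.

On this event, Lemma 6 shows that $G_i$ and $G_i^{(j)}$ have the same value and gradient at the point of each call. By Lemma 7(a,b), every simulated answer equals the true answer. By induction, the true and simulated runs coincide. Lemma 6 also gives $\omega_J(\hat w/s_0)=0$, so (11) gives $\|\nabla F(\hat w)\|>2\epsilon$. By averaging, some fixed choice of the $v_{ij}$ makes the randomized protocol fail with probability at least $3/4$.

**Choice of $n$.** Take the constant in (2) large enough that $\sigma^2\ge4C_1\epsilon^2$. Then $M\ge2$. Consider
$$
n=2\qquad\text{and}\qquad n=\max\big\{2,\lfloor M/(2C_1)\rfloor\big\}.
$$
Both choices satisfy $n\le M\le N$ and the relevant condition in (12). Both have $b\le M/B$. So (2), with a large enough constant, ensures $J\ge1$ and $J=\Omega(\ell\Delta/(b\epsilon^2))$.

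For the first choice, $b\le\sqrt2$ and $h\ge1$, so $Jh=\Omega(\ell\Delta/\epsilon^2)$. For the second, $n\ge M/(4C_1)$ and $h\ge n/(4S)$, so
$$
Jh=\Omega\Big(\frac{\ell\Delta}{\epsilon^2}\cdot\frac{\sqrt{n\min\{n,\kappa\}}}S\Big)=\Omega\Big(\frac{\ell\Delta}{\epsilon^2}\cdot\frac BS\Big).
$$
The choice with the larger value of $Jh$ proves the theorem, in dimension $d=nJm$. ∎

## References

[1] C. T. Dinh, N. H. Tran, and T. D. Nguyen, "Personalized federated learning with Moreau envelopes," *NeurIPS*, 2020. arXiv:2006.08848.

[2] M. T. Toghani, S. Lee, and C. A. Uribe, "PersA-FL: Personalized asynchronous federated learning," arXiv:2210.01176.

[3] K. Mishchenko, S. Hanzely, and P. Richtárik, "Convergence of first-order algorithms for meta-learning with Moreau envelopes," arXiv:2301.06806.

[4] F. Hanzely, S. Hanzely, S. Horváth, and P. Richtárik, "Lower bounds and optimal algorithms for personalized federated learning," *NeurIPS*, 2020.

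[5] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč, "SARAH: A novel method for machine learning problems using stochastic recursive gradient," *ICML*, 2017.

[6] C. Fang, C. J. Li, Z. Lin, and T. Zhang, "SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator," *NeurIPS*, 2018.

[7] Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, N. Srebro, and B. Woodworth, "Lower bounds for non-convex stochastic optimization," *Mathematical Programming*, 2023.

[8] D. Zhou and Q. Gu, "Lower bounds for smooth nonconvex finite-sum optimization," *ICML*, 2019.

[9] Y. Peng, Z. Tang, and W. Jia, "Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness," arXiv:2609.00045.

[10] K. K. Patel, L. Wang, B. Woodworth, B. Bullins, and N. Srebro, "Towards optimal communication complexity in distributed non-convex optimization," *NeurIPS*, 2022.

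[11] Z. Allen-Zhu and Y. Yuan, "Improved SVRG for non-strongly-convex or sum-of-non-convex objectives," *ICML*, 2016.

[12] Z. Allen-Zhu, "Natasha: Faster non-convex stochastic optimization via strongly non-convex parameter," *ICML*, 2017.

[13] E. M. Chayti and M. Jaggi, "Stochastic difference-of-convex optimization with momentum," arXiv:2510.17503.

[14] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, 2020.

[15] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[16] J.-M. Lasry and P.-L. Lions, "A remark on regularization in Hilbert spaces," *Israel Journal of Mathematics*, 1986.

[17] T. Li, A. K. Sahu, M. Zaheer, M. Sanjabi, A. Talwalkar, and V. Smith, "Federated optimization in heterogeneous networks," *MLSys*, 2020.

[18] Y. Nesterov, *Lectures on Convex Optimization*. Springer, 2018.

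[19] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*. Springer, 1998.

[20] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge University Press, 1997.
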